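# The Worst-Case Convergence Rate of Splitting Methods for Symmetric Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric nonnegative matrix factorization (NMF) is often solved by splitting the factor in two, penalizing the difference, and minimizing alternately. Zhu, Li, Liu and Li proved that the resulting algorithms, SymANLS and SymHALS, converge at a rate $O(k^{-1/L})$ for some unspecified $L$, and they observed linear convergence in experiments. We determine how large $L$ can be. For rank $r\ge7$ and dimension $n\ge r^5$, the worst case is $L=n^{\Theta(r^2)}$. In particular, no polynomial rate holds independently of the dimension, even at rank seven. The lower bound holds for a completely positive input with condition number arbitrarily close to one, at an isolated global minimizer, from an open set of initializations, and for every method that obeys the usual descent conditions. Its main ingredient is an embedding of $\Theta(r^2)$ quadratic equations, in any number of unknowns, into a symmetric NMF of rank $r$.

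## 1 Introduction

Given a symmetric matrix $X\in\mathbb R^{n\times n}$ and a rank $r\le n$, symmetric NMF is the problem
$$\min_{U\in\mathbb R^{n\times r}}\ h(U)=\|X-UU^T\|_F^2\quad\text{subject to } U\ge0. \tag{1}$$
Zhu, Li, Liu and Li [1] solve it through the split problem
$$\min_{U,V}\ f(U,V)=\tfrac12\|X-UV^T\|_F^2+\tfrac\lambda2\|U-V\|_F^2+\delta_+(U)+\delta_+(V), \tag{2}$$
where $\delta_+$ is the indicator function of the nonnegative orthant. An iteration of SymANLS minimizes $f$ over $U$ and then over $V$. An iteration of SymHALS minimizes $f$ over each of the $2r$ columns in turn. If $X$ is positive semidefinite (PSD), $U_0=V_0\ge0$ and
$$\lambda>\tfrac12\big(\|X\|_2+\|X-U_0U_0^T\|_F-\sigma_n(X)\big), \tag{3}$$
then both algorithms converge to a critical point of (1) [1, Corollaries 1 and 2].

The speed of this convergence is much less understood. The iterates $W_k=(U_k,V_k)$ satisfy
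$$\|W_k-W^\star\|_F=O(k^{-1/L}), \tag{4}$$
where $L=(2\theta-1)/(1-\theta)$ and $\theta\in(1/2,1)$ is a Kurdyka–Łojasiewicz (KL) exponent of $f$ at the limit $W^\star$. No estimate of $\theta$ is given in [1], and the experiments there show linear convergence. Since (2) is a very structured problem, one might hope that (4) holds with an absolute constant $L$, or at least with $L$ depending only on $r$. We show that it does not.

**Main Contributions.** We determine the worst-case $L$ up to a constant factor in $\log L$, for $r\ge7$ and $n\ge r^5$.

- We construct inputs on which (4) requires $L\ge(4n/r^4)^M$, where $M=r^2/12-O(r)$ and $M\ge1$ for $r\ge7$ (Theorem 2). The slow runs start from an open set and converge to a global minimizer. They occur for every penalty allowed by (3). The construction embeds any system of about $r^2/4$ quadratic equations with a unique solution into (1), at a rank that does not depend on the number of unknowns (Theorem 1).
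- We prove that (4) always holds with $L=2(22n/r)^{2r(r+1)}$ (Theorem 3). So the order of the lower bound is optimal.

**Related Work.** The splitting (2) appears in [3]. The journal version [2] of [1] extends the sublinear guarantee to an accelerated method. Yang et al. [4] treat a more general model and also give rates in terms of the KL exponent. These analyses follow the framework of [5, 6]. We know of no earlier lower bound on $L$ that grows with $n$.

For neighbouring problems the exponent does not grow with the dimension. This is so for unconstrained matrix factorization [7], for deep matrix factorization of a fixed depth [8], and for piecewise linear-quadratic functions on the sphere [9]. For (2), the general estimate of D'Acunto and Kurdyka [10] gives $L=2^{O(nr)}$. General quartics do have exponentially large $L$, by the classical chains of equations $x_{i+1}=x_i^2$ (see [11]). Theorem 3 shows that such examples cannot be transferred to (2) at a fixed rank.

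Shitov [12] encodes polynomial systems in exact nonnegative factorizations, with an inner dimension that grows with the whole system. Vandaele [13] proves that (1) is NP-hard at rank two, which concerns global search rather than local rates.

Our proofs borrow several ideas. Lemma 4 chains equations as in the classical example. Step 1 of Lemma 5 is a constrained variant of the finiteness of characteristic exponents, due to Kurdyka, Mostowski and Parusiński [14]. The upper bound follows the principle of Barvinok [15] and Grigoriev and Pasechnik [16] that a few quadratic forms have complexity polynomial in the dimension. Reading a Łojasiewicz exponent off the degree of an algebraic function is also standard; see [17].

## 2 Transferring Quadratic Systems to Symmetric NMF

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. A matrix is completely positive if it equals $FF^T$ for some $F\ge0$.

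**Theorem 1.** *Let $r\ge5$ and $m=\lfloor(r-3)/2\rfloor^2$. Let $Q:\mathbb R^N\to\mathbb R^m$ be a polynomial map of degree at most two with $Q^{-1}(0)=\{0\}$. For every $n\ge r+\binom{r-1}2(N+3)$ and $\eta\in(0,1)$, there is a completely positive $X\in\mathbb R^{n\times n}$ with $(1-\eta)I\preceq X\preceq I$ and the following properties.*

*(a) Problem (1) has finitely many global minimizers.*

*(b) There are a constant $K$ and a continuous map $\xi\mapsto U(\xi)\ge0$, defined near $0\in\mathbb R^N$, such that $U^\star=U(0)$ is a global minimizer and*
$$\|\xi\|\le K\|U(\xi)-U^\star\|,\qquad h(U(\xi))-h(U^\star)\le K\|Q(\xi)\|^2 .$$

Each equation will be stored in the inner product of two columns of $U$. The difficulty is that a column takes part in many equations, and its norm couples them all. This coupling must be removed exactly, since $Q$ may vanish to very high order along a curve. The first lemma reduces (1) to a problem without the quartic terms in the column norms.

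Let $B\ge0$ be a symmetric $n'\times n'$ matrix, let $C=[c_1,\dots,c_r]\ge0$ have size $n'\times r$, and let $\alpha_1,\dots,\alpha_r>\|B\|_2$. The *reduced problem* is to minimize the coercive function
$$\Phi(Z)=\sum_{i\ne j}\langle z_i,z_j\rangle^2+2\sum_i z_i^T(\alpha_iI-B)z_i-4\sum_i\langle c_i,z_i\rangle$$
over $Z=[z_1,\dots,z_r]\ge0$. For a global minimizer $Z^\star$, put $\mathcal E(Z)=\Phi(Z)-\Phi(Z^\star)$. We call $Z^\star$ *admissible* if two conditions hold.

- **(A1)** $\Phi$ has finitely many global minimizers, and each has $\langle z_i,z_j\rangle>0$ for all $i\ne j$.
- **(A2)** There is $\kappa$ such that, for all $i$ and all $Z\ge0$ with $\mathcal E(Z)\le1$,
$$\langle c_i,z_i-z_i^\star\rangle^2+(\|z_i\|^2-\|z_i^\star\|^2)^2\le\kappa\,\mathcal E(Z).$$

**Lemma 1.** *Let $Z^\star$ be admissible. For large $T$, set*
$$t_i=T^2+\alpha_i,\qquad p_i=(t_i-\|z_i^\star\|^2)^{1/2},\qquad \chi_i=t_i-\langle c_i,z_i^\star\rangle/p_i^2,\qquad P_\star=\operatorname{diag}(p_i),$$
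$$X_T=\begin{bmatrix}\operatorname{diag}(\chi_i)&P_\star^{-1}C^T\\ CP_\star^{-1}&T^2I+B\end{bmatrix},\qquad U^\star=\begin{bmatrix}P_\star\\ Z^\star\end{bmatrix}.$$
*If $T$ is large enough, then (1) with $X=X_T$ has finitely many global minimizers, and $U^\star$ is one of them. Moreover, every $Z\ge0$ with $\mathcal E(Z)\le1$ satisfies*
$$h\Big(\begin{bmatrix}P_\star\\Z\end{bmatrix}\Big)-h(U^\star)\le(1+r\kappa)\,\mathcal E(Z).$$

*Proof of Lemma 1.* Let $U=\begin{bmatrix}P\\Z\end{bmatrix}\ge0$ satisfy $h(U)\le h(U^\star)$, and put $G=U^TU$. The constants in $O(\cdot)$ below do not depend on $T$ or $U$.

We first locate $U$. With $E=X_T-T^2I$ and $Y=G-T^2I$,
$$h(U)=\|X_T\|^2-rT^4+\|Y\|^2-2\langle E,UU^T\rangle .$$
At $U^\star$, the last two terms add up to $-2T^2\sum_k\alpha_k+O(1)$.

Let $\alpha=\min_k\alpha_k$ and $\mu=\alpha-\|B\|_2>0$. Each row $P_{k,:}$ has squared norm at most $\|G\|_2\le T^2+\|Y\|$, and $\|P\|^2+\|Z\|^2\le rT^2+\sqrt r\|Y\|$. Writing $\alpha_k=(\alpha_k-\alpha)+\alpha$ gives
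$$\sum_k\alpha_k\|P_{k,:}\|^2\le T^2\sum_k\alpha_k-\alpha\|Z\|^2+O(\|Y\|).$$
The rest of $\langle E,UU^T\rangle$ is at most
$$O(T^{-2})\|P\|^2+O(T^{-1})\|P\|\|Z\|+\|B\|_2\|Z\|^2\le(\|B\|_2+\mu/2)\|Z\|^2+O(1+\|Y\|).$$
Hence $\|Y\|^2+\mu\|Z\|^2\le O(1+\|Y\|)$. So $Z=O(1)$ and $P^TP=T^2I+O(1)$.

A nonnegative orthogonal matrix is a permutation matrix. By compactness, $P/T$ is therefore close to a permutation matrix for large $T$. After permuting the columns of $U$, we have $P_{ii}\ge T/2$ for all $i$. For $k\ne i$, the inequality $P_{kk}P_{ki}\le(P^TP)_{ki}$ gives $P_{ki}=O(1/T)$. Consequently $s_i:=P_{ii}/p_i-1=O(T^{-2})$.

Next, expanding $h(U)=\|X_T\|^2-2\langle X_T,UU^T\rangle+\|G\|^2$ gives an identity valid for all $U$:
$$h(U)-h(U^\star)=\sum_i(G_{ii}-t_i)^2+\mathcal E(Z)+\sum_i\Big(2\langle c_i,z_i^\star\rangle s_i^2-4s_i\langle c_i,z_i-z_i^\star\rangle\Big)+\mathcal R, \tag{5}$$
where
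$$\mathcal R=\sum_{k\ne i}\Big((P^TP)_{ki}^2+2\langle z_k,z_i\rangle(P^TP)_{ki}+2(t_i-\chi_k)P_{ki}^2-\frac{4P_{ki}}{p_k}\langle c_k,z_i\rangle\Big).$$
Since $t_i-\chi_k=O(1)$, we have $\mathcal R\ge-O(T^{-2})$, and (5) yields $\mathcal E(Z)=O(T^{-2})$. By (A1) and coercivity, all $\langle z_k,z_i\rangle$ with $k\ne i$ then exceed a fixed positive constant. Since $(P^TP)_{ki}\ge TP_{ki}/2$, it follows that $\mathcal R\ge\sum_{k\ne i}P_{ki}$ for large $T$.

Put $S=\sum_i(G_{ii}-t_i)^2+\mathcal E(Z)+\sum_{k\ne i}P_{ki}$. From
$$p_i^2s_i(2+s_i)=(G_{ii}-t_i)-(\|z_i\|^2-\|z_i^\star\|^2)-\sum_{k\ne i}P_{ki}^2$$
and (A2), we get $|s_i|=O(T^{-2}\sqrt S)$. By (A2) again, $|s_i\langle c_i,z_i-z_i^\star\rangle|=O(T^{-2}S)$. For large $T$, (5) thus gives
$$0\ge h(U)-h(U^\star)\ge S/2.$$
So $h(U)=h(U^\star)$, the matrix $Z$ minimizes $\Phi$, and $P$ is the diagonal matrix determined by $G_{ii}=t_i$. This proves the first claim. The second follows from (5) with $P=P_\star$ and (A2). ∎

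The next lemma puts the equations in a form that pairs of columns can store. Let $q=\lfloor(r-1)/2\rfloor$, so that $m=(q-1)^2$. Let $I_+=\{1,\dots,q\}$ and $I_-=\{q+1,\dots,2q\}$. We add one unknown and write $\zeta=(\xi,\sigma)\in\mathbb R^{N+1}$.

**Lemma 2.** *For $Q$ as in Theorem 1, there are polynomials*
$$R_{ij}(\zeta)=\langle\ell_{ij},\zeta\rangle-\zeta^TH_{ij}\zeta,\qquad(i,j)\in I_+\times I_-,$$
*with $H_{ij}\succ0$ and $\sum_iH_{ij}=\sum_jH_{ij}=I$. They have exactly two common zeros, and $\sum R_{ij}(\zeta)^2=O(\|Q(\xi)\|^2)$ on the sphere $\sigma=\|\zeta\|^2$.*

*Proof of Lemma 2.* Arrange the components of $Q$ in a $(q-1)\times(q-1)$ array. Add a row and a column so that all row and column sums vanish, and index the entries $Q_{ij}$ by $I_+\times I_-$. Set
$$R_{ij}(\zeta)=(\sigma-\|\zeta\|^2)/q+\epsilon_0Q_{ij}(\xi).$$
For small $\epsilon_0>0$, the quadratic parts are negative definite. Every row and column of $(R_{ij})$ sums to $\sigma-\|\zeta\|^2$, which gives the identities for $H_{ij}$. A common zero has $\sigma=\|\zeta\|^2$ and $Q(\xi)=0$, so $\xi=0$ and $\sigma\in\{0,1\}$. The last claim is immediate. ∎

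*Proof of Theorem 1.* We build a reduced problem and check that it has an admissible minimizer.

*Step 1: the data.* For each pair $1\le i<j\le r-1$, take a block of $N+3$ rows, so that $n'=\binom{r-1}2(N+3)$. Let $S_i$ be the union of the blocks whose pair contains $i$. Choose $J\in\mathbb R^{(N+3)\times(N+1)}$ and $u\in\mathbb R^{N+3}$ such that the columns of $[J,u]$ are orthonormal and orthogonal to the all-ones vector $\mathbf 1$. For $(i,j)\in I_+\times I_-$, set
$$A_{ij}=JH_{ij}^{1/2},\qquad v_{ij}=JH_{ij}^{-1/2}\ell_{ij}+\tau_{ij}u .$$
For the other pairs, set $A_{ij}=0$ and $v_{ij}=\tau_{ij}u$. Choose the scalars $\tau_{ij}$ so that all $v_{ij}$ have the same norm $\nu$.

Stack the $A_{ij}$ into a matrix $A$ with $n'$ rows, and let $A_i$ be $A$ with the rows outside $S_i$ set to zero. By Lemma 2, $A_i^TA_i=I$ for $i\le2q$, and $A_i=0$ otherwise. In both cases $A_iA_i^T$ is an orthogonal projector and $A_i^T\mathbf 1=0$.

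Let $\omega$ be large. For $i<r$, the column $z_i^\star$ is supported on $S_i$. On the block of the pair $i<j$, put
$$z_i^\star=\omega\mathbf 1-v_{ij}/2,\qquad z_j^\star=\omega\mathbf 1+v_{ij}/2 .$$
These entries are positive. The last column is $z_r^\star=\mathbf 1$; its purpose is to allow $B\ge0$. For distinct $i,j<r$,
$$\langle z_i^\star,z_j^\star\rangle=\gamma:=(N+3)\omega^2-\nu^2/4,\qquad\langle z_i^\star,z_r^\star\rangle=\beta:=(r-2)(N+3)\omega .$$
Also $\sum_{i<r}z_i^\star=2\omega\mathbf 1$.

Set $B=AA^T+\mathbf 1\mathbf 1^T$. The rows of $A$ have norm at most one, so $B\ge0$. Set $\alpha_i=\gamma+1$ for $i<r$. The number $\alpha_r$ will be chosen large after $\omega$. Define
$$b_i=(\alpha_iI-B)z_i^\star+\sum_{j\ne i}\langle z_i^\star,z_j^\star\rangle z_j^\star .$$
For $i<r$ and large $\omega$,
$$b_i=(I-AA^T)z_i^\star+2\gamma\omega\mathbf 1\ \ge\ \gamma\omega\mathbf 1. \tag{6}$$
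For $i<r$, let $c_i$ equal $b_i$ on $S_i$ and zero elsewhere. Let $c_r=b_r$. When $\omega$ and $\alpha_r$ are large, $C\ge0$ and every $\alpha_i$ exceeds $\|B\|_2$.

*Step 2: $Z^\star$ is a global minimizer.* For $Z\ge0$, write $\mathcal E(Z)=\Phi(Z)-\Phi(Z^\star)$, $\delta_i=z_i-z_i^\star$ and $\bar\delta=\sum_{i<r}\delta_i$. For $i<r$, split $\delta_i=\delta_i'+o_i$, where $\delta_i'$ is supported on $S_i$ and $o_i\ge0$ is supported outside $S_i$. Put
$$e_i=(I-A_iA_i^T)\delta_i',\qquad x_i=\langle\mathbf 1,\delta_i\rangle=\langle\mathbf 1,e_i\rangle+\|o_i\|_1,\qquad y_i=\langle\delta_r,z_i\rangle .$$
Then $\langle z_i,z_r\rangle-\beta=x_i+y_i$. Apply $t^2=(t-t_\star)^2+2t_\star t-t_\star^2$ to each squared inner product in $\Phi$, and expand the remaining quadratic function at $Z^\star$. The result is
$$\begin{aligned}\tfrac12\mathcal E(Z)={}&\sum_{i<j<r}(\langle z_i,z_j\rangle-\gamma)^2+\gamma\|\bar\delta\|^2\\&+\sum_{i<r}\Big(\delta_i^T(I-AA^T)\delta_i+2\langle b_i,o_i\rangle+(x_i+y_i)^2-x_i^2\Big)\\&+2\beta\langle\delta_r,\bar\delta\rangle+\delta_r^T(\alpha_rI-B)\delta_r .\end{aligned}\tag{7}$$
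For large $\alpha_r$, the last line is at least $\frac{\alpha_r}2\|\delta_r\|^2-\|\bar\delta\|^2$.

In this step, $K$ denotes constants independent of $\omega$ and $\alpha_r$. For $i<r$ we have $0\le z_i\le2\omega\mathbf 1+\bar\delta$, so $\|z_i\|$ and $\|\delta_i\|$ are at most $\|\bar\delta\|+K\omega$.

Suppose first that $\|\bar\delta\|\ge\omega$. Then $\|\delta_i\|\le K\|\bar\delta\|$ for $i<r$, and (7) gives $\frac12\mathcal E(Z)\ge(\gamma-K)\|\bar\delta\|^2>1$ for large $\omega$.

Suppose now that $\|\bar\delta\|\le\omega$. Then $z_i,\delta_i,o_i$ have norm at most $K\omega$ for $i<r$. Since $A^T\delta_i'=A_i^T\delta_i'$,
$$\delta_i^T(I-AA^T)\delta_i\ge\|e_i\|^2-K\omega\|o_i\|_1 .$$
Also $x_i^2\le K(\|e_i\|^2+\omega\|o_i\|_1)$ and $|y_i|\le K\omega\|\delta_r\|$. Young's inequality gives
$$(x_i+y_i)^2-x_i^2\ge-2|x_iy_i|\ge-\tfrac12\|e_i\|^2-\omega\|o_i\|_1-K\omega^2\|\delta_r\|^2 .$$
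By (6), $2\langle b_i,o_i\rangle\ge2\gamma\omega\|o_i\|_1$. Taking first $\omega$ and then $\alpha_r$ large, we obtain
$$\mathcal E(Z)\ge\sum_{i<j<r}(\langle z_i,z_j\rangle-\gamma)^2+\sum_{i<r}\big(\|e_i\|^2+\|o_i\|_1\big)+\|\bar\delta\|^2+\|\delta_r\|^2. \tag{8}$$
Thus $Z^\star$ is a global minimizer, and (8) holds whenever $\mathcal E(Z)\le1$. From now on $\omega$ and $\alpha_r$ are fixed.

*Step 3: $Z^\star$ is admissible.* Define $Z(\zeta)$ by $\delta_i=A_i\zeta$ for $i\in I_+$, by $\delta_i=-A_i\zeta$ for $i\in I_-$, and by $\delta_i=0$ otherwise. At this point $\bar\delta,e_i,o_i,x_i,y_i$ all vanish. For $(i,j)\in I_+\times I_-$,
$$\langle z_i,z_j\rangle-\gamma=\langle v_{ij},A_{ij}\zeta\rangle-\|A_{ij}\zeta\|^2=R_{ij}(\zeta),$$
and the other inner products of distinct columns are unchanged. So when $Z(\zeta)\ge0$, which holds for small $\zeta$, (7) gives
$$\mathcal E(Z(\zeta))=2\sum R_{ij}(\zeta)^2. \tag{9}$$

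Let $Z$ be any global minimizer. By (8), $\delta_r=\bar\delta=0$ and $\delta_i=A_i\zeta_i$ for some vectors $\zeta_i$. For $(i,j)\in I_+\times I_-$, the matrix $A_{ij}$ is injective, so $\bar\delta=0$ forces $\zeta_i+\zeta_j=0$. Hence $Z=Z(\zeta)$, and $\zeta$ is one of the two zeros in Lemma 2. The inner products of distinct columns of $Z$ equal $\gamma$ or $\beta$. This proves (A1).

For $i=r$, condition (A2) follows from $\|\delta_r\|^2\le\mathcal E(Z)\le1$. For $i<r$, (6) gives
$$A_i^Tc_i=A_i^Tb_i=(I-A_i^TA_i)A_i^Tz_i^\star=0,$$
so $\langle c_i,\delta_i\rangle=\langle c_i,e_i\rangle$. Taking the inner product of $z_i$ with $\sum_{j<r}z_j=2\omega\mathbf 1+\bar\delta$ gives
$$\|z_i\|^2-\|z_i^\star\|^2=2\omega x_i+\langle z_i,\bar\delta\rangle-\sum_{j<r,\ j\ne i}(\langle z_i,z_j\rangle-\gamma).$$
By (8), both quantities are $O(\sqrt{\mathcal E(Z)})$ when $\mathcal E(Z)\le1$. This proves (A2).

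*Step 4: conclusion.* If $n>r+n'$, pad $B$, $C$ and $Z^\star$ with zeros. Additional rows $Z'\ge0$ raise $\Phi$ by at least $2\|Z'\|^2$, so $Z^\star$ stays admissible.

Now apply Lemma 1. The matrix $X_T=T^2I+O(1)$ is nonnegative and diagonally dominant for large $T$. It is therefore a nonnegative combination of matrices $ww^T$, where $w$ is a 0–1 vector with one or two nonzero entries. So it is completely positive.

For small $\xi$, the point $\zeta(\xi)=\big(\xi,\tfrac12(1-\sqrt{1-4\|\xi\|^2})\big)$ lies on the sphere $\sigma=\|\zeta\|^2$. Let $U(\xi)$ have blocks $P_\star$ and $Z(\zeta(\xi))$. Then $\|U(\xi)-U^\star\|\ge\|A_1\zeta(\xi)\|\ge\|\xi\|$. The second inequality in (b) follows from Lemma 1, (9) and Lemma 2.

Finally, divide $X_T$ by $\|X_T\|_2$ and the factors by $\|X_T\|_2^{1/2}$. For large $T$ this gives $(1-\eta)I\preceq X\preceq I$. ∎

## 3 Worst-Case Rates for Symmetric NMF

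Our rates apply to all sequences with the two properties on which the analysis in [1, 6] rests.

**Definition 1.** Let $a,b>0$. A sequence $W_k\ge0$ is an *$(a,b)$-descent sequence* for $f$ if, for all $k$,
$$f(W_k)-f(W_{k+1})\ge a\|W_{k+1}-W_k\|^2, \tag{H1}$$
$$\operatorname{dist}(0,\partial f(W_{k+1}))\le b\|W_{k+1}-W_k\|. \tag{H2}$$

The next lemma is essentially contained in [1]. We prove it in Section 4.2 because we need constants that are uniform in the initialization.

**Lemma 3.** *Fix $X$, $\lambda>0$ and a bounded set of nonnegative initializations. There are $a,b>0$ such that every run of SymANLS or SymHALS from this set is an $(a,b)$-descent sequence.*

### 3.1 Lower bound

**Theorem 2 (Slow convergence from an open set).** *Let $r\ge7$, $n\ge r^4$ and $\varepsilon\in(0,1)$. Put*
$$M=\Big\lfloor\frac13\Big\lfloor\frac{r-3}2\Big\rfloor^2\Big\rfloor,\qquad L_-=\Big(\frac{4n}{r^4}\Big)^M .$$
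*There are a completely positive $X\in\mathbb R^{n\times n}$ with $(1-\varepsilon)I\preceq X\preceq I$ and an isolated global minimizer $U^\star$ of (1) with the following property.*

*For all $\lambda\ge\varepsilon$ and $a,b>0$, every neighbourhood of $U^\star$ contains a nonempty open set $\mathcal O$ of positive matrices such that each $(a,b)$-descent sequence with $U_0=V_0\in\mathcal O$ converges to $W^\star=(U^\star,U^\star)$ and satisfies*
$$\|U_k-U^\star\|\ge c\,k^{-1/L_-},\qquad f(W_k)-f(W^\star)\ge c\,k^{-1-2/L_-}$$
*for some $c>0$ and all large $k$.*

The proof is in Section 4.3. Since $r<n$, we have $\|X-U_0U_0^T\|\ge1-\varepsilon$ for every $U_0$. So for $\varepsilon\le1/3$, the theorem covers every penalty allowed by (3).

### 3.2 Upper bound

**Theorem 3 (A rate for every input).** *Let $X\in\mathbb R^{n\times n}$ be symmetric, $r\le n$ and $\lambda>0$. Put $L_+=2(22n/r)^{2r(r+1)}$. Every descent sequence converges to a critical point $W^\star$ of (2), and*
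$$\|W_k-W^\star\|=O(k^{-1/L_+}),\qquad f(W_k)-f(W^\star)=O(k^{-1-2/L_+}).$$

The proof is in Section 4.4.

**Corollary 1 (Worst-case rate of SymANLS and SymHALS).** *For either algorithm, let $L(n,r)$ be the infimum of all $L$ such that (4) holds for every PSD $X\in\mathbb R^{n\times n}$, every $U_0=V_0\ge0$ and every $\lambda$ satisfying (3). If $r\ge7$ and $n\ge r^4$, then $L_-\le L(n,r)\le L_+$. In particular,*
$$L(n,r)=n^{\Theta(r^2)}\qquad\text{for } r\ge7,\ n\ge r^5 .$$

*Proof of Corollary 1.* The upper bound follows from Lemma 3 and Theorem 3. For the lower bound, take $X$ and $U^\star$ from Theorem 2. Choose $\lambda\ge\varepsilon$ satisfying (3) throughout the unit ball around $U^\star$, and take $a,b$ from Lemma 3 for that ball. Theorem 2 then applies. Finally, $M=\Theta(r^2)$, and $4n/r^4\ge n^{1/5}$ when $n\ge r^5$. ∎

**Remark.** At rank seven, the runs in Theorem 2 need at least a constant times $\delta^{-4n/2401}$ iterations to come within a small distance $\delta$ of their limit. Neither a larger penalty nor another method satisfying (H1) and (H2) avoids this. In terms of the KL exponent, the worst case for (2) is $\theta=1-n^{-\Theta(r^2)}$ in the range of Corollary 1.

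**Remark.** These are asymptotic worst-case statements. The multiplicative constants depend on the instance, and $\mathcal O$ may be very small. Our inputs have full rank, so Theorem 2 does not cover inputs with an exact factorization of rank $r$. We also leave open the ranks below seven, and the gap between $r^2/12$ and $2r^2$ in the exponent of $n$.

## 4 Proofs for Section 3

### 4.1 Standard tools

Let $g$ be a polynomial on $\mathbb R^N$ and $F=g+\delta_+$. For $x\ge0$ with support $S$, every element of $\partial F(x)$ agrees with $\nabla g(x)$ on $S$. Hence
$$\operatorname{dist}(0,\partial F(x))\ge\|\nabla_Sg(x)\|. \tag{10}$$

We use the following published results.

1. *Łojasiewicz inequality* [18]. Near any point $x^\star$, a polynomial $g$ satisfies $|g(x)-g(x^\star)|^\theta\le K\|\nabla g(x)\|$ for some $\theta\in(1/2,1)$ and some $K$. Apply this to the restriction of $g$ to each coordinate subspace containing $x^\star\ge0$. By (10), the same inequality holds for $F$ at nearby $x\ge0$, with $\operatorname{dist}(0,\partial F(x))$ on the right.
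2. *Semialgebraic geometry* [19, 20]. A semialgebraic function of $t$ that is positive near $0^+$, or near $+\infty$, is asymptotic there to $ct^\alpha$ with $c>0$ and $\alpha\in\mathbb Q$. A semialgebraic surjection has a semialgebraic section. The domain of a semialgebraic map has a finite cylindrical decomposition into cells on which the map is $C^1$, and the cells can be chosen compatible with finitely many given semialgebraic sets.
3. *Bihomogeneous Bézout bound* [21]. Consider $N_1+N_2$ polynomial equations on $\mathbb C^{N_1}\times\mathbb C^{N_2}$, of bidegrees at most $(d_i,d_i')$. The number of isolated solutions is at most the coefficient of $s^{N_1}t^{N_2}$ in $\prod_i(d_is+d_i't)$.
4. *Convergence of descent sequences* [6, Theorem 2.9]. A bounded descent sequence for $F=g+\delta_+$ converges to a critical point of $F$.

### 4.2 Proof of Lemma 3

The sublevel sets of $f$ are bounded, because
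$$\|U\|^2+\|V\|^2=\|U-V\|^2+2\operatorname{trace}(UV^T).$$
So all iterates and intermediate points lie in one ball. On this ball, the gradient of the smooth part $g$ of $f$ has a Lipschitz constant $\Lambda$.

Each block is updated once per iteration, by minimizing a $\lambda$-strongly convex function over an orthant. This gives (H1) with $a=\lambda/2$.

Let $\widetilde W$ be the point reached just after block $j$ is updated. The optimality condition of that update gives $\nabla_jg(W_{k+1})-\nabla_jg(\widetilde W)\in\partial_jf(W_{k+1})$. Since $\|W_{k+1}-\widetilde W\|\le\|W_{k+1}-W_k\|$, (H2) holds with $b=\sqrt{2r}\,\Lambda$. ∎

### 4.3 Proof of Theorem 2

We need a quadratic system with few equations and a very flat zero. We then show that flatness slows down every descent sequence from an open set.

**Lemma 4.** *For all $M,d\ge1$, there is a map $Q:\mathbb R^{M(d+2)}\to\mathbb R^{3M}$ of degree two with $Q^{-1}(0)=\{0\}$, and a polynomial curve $\xi(t)$ with $\xi(0)=0$, such that*
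$$\|\xi(t)\|\ge|t|,\qquad\|Q(\xi(t))\|=t^{(2d+2)^M}.$$

*Proof of Lemma 4.* For $l=1,\dots,M$, take unknowns $w_{l,1},\dots,w_{l,d},a_l,b_l$. Write $y_l=w_{l,1}$, and set $w_{l,d+1}=0$ and $y_{M+1}=0$. The components of $Q$ are
$$a_l-\sum_{j=1}^dw_{l,j}^2,\qquad b_l-y_la_l+2\sum_{j=1}^dw_{l,j}w_{l,j+1},\qquad y_{l+1}-a_l+y_l^2-y_lb_l .$$
When the first two vanish, the third equals
$$y_{l+1}-\sum_{j=1}^d(w_{l,j+1}-y_lw_{l,j})^2. \tag{11}$$
If $Q=0$ and $y_{l+1}=0$, then $w_{l,j}=y_l^j$ and $y_l^{d+1}=0$, so all unknowns of level $l$ vanish. Downward induction on $l$ gives $Q^{-1}(0)=\{0\}$.

For the curve, take $y_1=t$, $y_{l+1}=y_l^{2d+2}$ for $l<M$, and $w_{l,j}=y_l^j$ for $j\le d$. Choose $a_l,b_l$ so that the first two components vanish. Then (11) is zero for $l<M$ and equals $-t^{(2d+2)^M}$ for $l=M$. ∎

Now let $F=g+\delta_+$ on $\mathbb R^N$, with $g$ a polynomial. Let $x^\star$ be an isolated global minimizer with $F(x^\star)=0$, and write $\rho(x)=\|x-x^\star\|$. The minimum of $F$ over the sphere $\rho(x)=\rho$ is semialgebraic in $\rho$ and positive for small $\rho$. So there are $c_0,p>0$ such that
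$$\min\{F(x):\rho(x)=\rho\}\sim c_0\rho^p\qquad(\rho\to0). \tag{12}$$

**Lemma 5.** *Suppose $p>2$, and let $a,b>0$. For every sufficiently large $K$ there is $\bar\rho>0$ with the following property. Every $(a,b)$-descent sequence with $\rho(x_0)<\bar\rho$ and $F(x_0)<K\rho(x_0)^p$ converges to $x^\star$. It satisfies $F(x_k)<K\rho(x_k)^p$ for all $k$, and $\rho(x_k)\ge ck^{-1/(p-2)}$ for some $c>0$ and all large $k$.*

*Proof of Lemma 5.* Put $\Gamma=2pb/a$.

*Step 1: a band in which the slope is large.* We claim that for every large $K$, and all $x$ with $\rho(x)>0$ small enough,
$$K\rho(x)^p\le F(x)\le2K\rho(x)^p\quad\Longrightarrow\quad\operatorname{dist}(0,\partial F(x))>\Gamma F(x)/\rho(x). \tag{13}$$

For small $\rho>0$, let $I_\rho\subset(0,\infty)$ be the set of values $F(x)$ at points $x\ge0$ with $\rho(x)=\rho$ and $\operatorname{dist}(0,\partial F(x))\le\Gamma F(x)/\rho$. For $s\in I_\rho$, choose such a point $x(\rho,s)$ with value $s$, semialgebraically in $(\rho,s)$. By cell decomposition, there is $N_0$, independent of $\rho$, with the following property. Apart from finitely many points, $I_\rho$ is a union of at most $N_0$ open intervals, on each of which every coordinate of $s\mapsto x(\rho,s)$ is $C^1$ and either constant or strictly monotone.

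A nonnegative, strictly monotone function on an open interval is positive. So $\partial_sx$ is supported on the support of $x$, and (10) gives
$$1=\langle\nabla g(x),\partial_sx\rangle\le(\Gamma s/\rho)\,\|\partial_sx\| .$$
Each coordinate varies by at most $2\rho$ on each interval. Therefore
$$\int_{I_\rho}\frac{ds}s\le2\Gamma NN_0 .$$

For small $\rho$, the set $I_\rho$ consists of a fixed number of points and intervals, whose endpoints are semialgebraic functions of $\rho$. By the last bound, the two endpoints of each interval are positive and have bounded ratio. After division by $\rho^p$, each piece therefore either stays bounded or tends to infinity as $\rho\to0$. So for every large $K$, the set $I_\rho$ misses $[K\rho^p,2K\rho^p]$ once $\rho$ is small. This proves (13).

*Step 2: the sequence cannot enter the band.* Choose $R>0$ such that the following hold for feasible $x$ with $0<\rho(x)\le2R$:

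- the implication (13) and the Łojasiewicz inequality at $x^\star$;
- $F(x)\ge\frac{c_0}2\rho(x)^p$;
- $(K\rho(x)^p/a)^{1/2}\le\rho(x)/(4p)$.

The last condition can be met because $p>2$. Choose $\bar\rho\le R$ with $K\bar\rho^p\le\frac{c_0}2R^p$. Write $F_k=F(x_k)$ and $\rho_k=\rho(x_k)$. We prove by induction that $\rho_k\le R$ and $F_k<K\rho_k^p$.

By (H1) and $F\ge0$,
$$\|x_{k+1}-x_k\|\le(F_k/a)^{1/2}\le\rho_k/(4p). \tag{14}$$
So $0<\rho_{k+1}\le2R$, and $\frac{c_0}2\rho_{k+1}^p\le F_{k+1}\le F_0$ improves this to $\rho_{k+1}\le R$. Since $(1-\frac1{4p})^p\ge\frac34$, we also have $F_{k+1}<K\rho_k^p\le2K\rho_{k+1}^p$.

Suppose that $F_{k+1}\ge K\rho_{k+1}^p$. Let $t=\|x_{k+1}-x_k\|/\rho_{k+1}$, so that $pt\le1$ by (14). By (H1), (H2) and (13),
$$F_k-F_{k+1}\ge\frac ab\|x_{k+1}-x_k\|\operatorname{dist}(0,\partial F(x_{k+1}))\ge2pt\,F_{k+1}.$$
Since $(1+t)^p\le1+2pt$ and $\rho_k\le(1+t)\rho_{k+1}$, we get
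$$F_k\ge K(1+t)^p\rho_{k+1}^p\ge K\rho_k^p.$$
This contradiction completes the induction.

By (H1) and (H2), $\operatorname{dist}(0,\partial F(x_k))\to0$. The Łojasiewicz inequality gives $F_k\to0$, and hence $\rho_k\to0$.

*Step 3: the rate.* Take $k$ with $\rho_k\le\rho_0/2$, and let $j<k$ be the last index with $\rho_j\ge2\rho_k$. By (14), $\rho_j\le2\rho_{j+1}<4\rho_k$. The Cauchy–Schwarz inequality and (H1) give
$$\rho_k\le\|x_k-x_j\|\le(kF_j/a)^{1/2}\le(kK/a)^{1/2}(4\rho_k)^{p/2}.$$
Thus $\rho_k^{p-2}\ge a/(4^pKk)$. ∎

We now prove Theorem 2. Let $d=\lfloor2n/r^4\rfloor$. Take $Q$ from Lemma 4, with zero components added so that it has $m$ of them. Since $1\le M\le r^2/12$ and $d\ge1$,
$$r+\binom{r-1}2\big(M(d+2)+3\big)\le r+\frac{r^4(d+5)}{24}\le r+\frac{r^4d}4\le n.$$
Apply Theorem 1 with $\eta=\varepsilon^2/(32n)$, and fix $\lambda\ge\varepsilon$.

We first identify the global minimizers $(U,V)$ of $f$. Comparing with the feasible point whose two factors both consist of the first $r$ columns of $I$, we get
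$$\|I-UV^T\|\le\sqrt{n-r}+2\eta\sqrt n.$$
On the other hand,
$$\|I-UV^T\|^2\ge\sum_i(1-\sigma_i(UV^T))^2\ge n-r+(\|UV^T\|_2-1)^2.$$
Hence $\|UV^T\|_2\le1+\sqrt{8\eta n}=1+\varepsilon/2$. By [1, Theorem 1], a critical point of (2) with $\|UV^T\|_2<2\lambda+\sigma_n(X)$ has $U=V$. So the global minimizers of $f$ are exactly the pairs $(U,U)$ with $U$ optimal for (1). In particular, $W^\star$ is an isolated global minimizer, and $U^\star U^{\star T}-X\preceq\varepsilon I$.

Put $F=f-f(W^\star)$, and define $c_0,p$ by (12). Along the curve $(U(\xi(t)),U(\xi(t)))$, the distance to $W^\star$ tends to zero and is at least a constant times $|t|$, while $F=O(t^{2(2d+2)^M})$. Therefore
$$p\ge2(2d+2)^M\ge2L_-\ge L_-+2. \tag{15}$$

It remains to find symmetric initializations to which Lemma 5 applies. Let $\bar U=(U+V)/2$ and $\Delta=(U-V)/2$. The symmetric part of $UV^T$ is $\bar U\bar U^T-\Delta\Delta^T$. Near $W^\star$ we have $\bar U\bar U^T-X\preceq\frac32\lambda I$, so
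$$F(U,V)\ge F(\bar U,\bar U)-\langle\bar U\bar U^T-X,\Delta\Delta^T\rangle+2\lambda\|\Delta\|^2\ge F(\bar U,\bar U)+\tfrac\lambda8\|U-V\|^2. \tag{16}$$

Take $K>2^{p+1}c_0$ and $\bar\rho$ as in Lemma 5, with $\bar\rho$ as small as desired. Set
$$\mathcal O=\{U_0>0:\ \rho(U_0,U_0)<\bar\rho,\ \ F(U_0,U_0)<K\rho(U_0,U_0)^p\}.$$
This set is open. To see that it is nonempty, let $(U,V)$ attain the minimum in (12) for a small $\rho$. By (16), $\|U-V\|=O(\rho^{p/2})=o(\rho)$. So $\rho/2\le\rho(\bar U,\bar U)\le\rho$, and
$$F(\bar U,\bar U)\le2c_0\rho^p<K\rho(\bar U,\bar U)^p.$$
A small positive perturbation of $\bar U$ then lies in $\mathcal O$.

For $U_0=V_0\in\mathcal O$, Lemma 5 gives $W_k\to W^\star$ and $\rho(W_k)\ge ck^{-1/(p-2)}$. By (12), $F(W_k)\ge c'k^{-1-2/(p-2)}$. Since $F(W_k)<K\rho(W_k)^p$, inequality (16) gives $\|U_k-V_k\|=o(\rho(W_k))$. Hence $\|U_k-U^\star\|\ge\rho(W_k)/2$ for large $k$. Together with (15), this proves Theorem 2. ∎

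### 4.4 Proof of Theorem 3

The quartic part of (2) depends on the factors only through their Gram matrices. The following lemma exploits this. In it, $N$ and $m$ are arbitrary.

**Lemma 6.** *Let $g=q_0+P(q_1,\dots,q_m)$ on $\mathbb R^N$, where $P$ and all $q_l$ are polynomials of degree at most two. Let $D\ge16^m\binom{N+2m}{2m}$ and $\theta=1-\frac1{2D+2}$. For every $x^\star$ there is $K$ such that*
$$(g(x)-g(x^\star))^\theta\le K\|\nabla g(x)\|$$
*for all $x$ near $x^\star$ with $g(x)>g(x^\star)$.*

*Proof of Lemma 6.* We may assume that $g(x^\star)=0$ and $\nabla g(x^\star)=0$. Take a closed cube $\Omega$ centred at $x^\star$ on which $|g|^{\theta_0}\le K_0\|\nabla g\|$, with $\theta_0\in(1/2,1)$. For $\tau>0$ and $c\in\mathbb R^N$, put
$$g_\tau=g-\tau\|\nabla g\|^2,\qquad\varphi(\tau,c)=\max_{x\in\Omega}\big(g_\tau(x)-\langle c,x\rangle\big).$$
The function $\varphi$ is continuous and semialgebraic, and
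$$0\le\varphi(\tau,0)\le\max_{s\ge0}\big(s-\tau s^{2\theta_0}/K_0^2\big)=O(\tau^{-1/(2\theta_0-1)}).$$
If $\varphi(\tau,0)=0$ for some $\tau$, the lemma holds even with exponent $1/2$. Otherwise $\varphi(\tau,0)\sim c_1\tau^{-\alpha}$ as $\tau\to\infty$, for a rational $\alpha>1$. We show that $\alpha$ has denominator at most $D$.

Fix a face of $\Omega$, possibly $\Omega$ itself, and let $x\in\mathbb R^{N'}$ denote its free coordinates. On this face, $g_\tau(x)=H(x,q(x))$, where $q=(q_1,\dots,q_m)$ and
$$H(x,y)=q_0(x)+P(y)-\tau\Big\|\nabla q_0(x)+\sum_l\partial_lP(y)\nabla q_l(x)\Big\|^2 .$$
The polynomial $H$ has degree at most two in $x$ and at most two in $y$. Write $\nabla_x$ for the gradient in the free coordinates. The complex solutions of $\nabla_xg_\tau(x)=c'$ correspond bijectively to those of
$$y=q(x),\qquad w=\nabla_yH(x,y),\qquad\nabla_xH(x,y)+\sum_lw_l\nabla_xq_l(x)=c' .$$
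In the groups of variables $x$ and $(y,w)$, the first $2m$ equations have bidegree at most $(2,1)$. The last $N'$ have bidegree at most $(1,2)$. By the Bézout bound, the number of isolated solutions is at most
$$\sum_j4^j\binom{2m}j\binom{N'}j\le16^m\binom{N'+2m}{2m}\le D .$$

Consider the map $(\tau,x)\mapsto(\tau,\nabla_xg_\tau(x))$ of $\mathbb C^{1+N'}$ to itself. If it is dominant, its generic fibres are finite and have at most $D$ points. The corresponding extension of function fields then has degree at most $D$. So there is a nonzero polynomial $R(\tau,c',v)$, of degree at most $D$ in $v$, such that
$$R\big(\tau,\ \nabla_xg_\tau(x),\ g_\tau(x)-\langle\nabla_xg_\tau(x),x\rangle\big)\equiv0 .$$
If the map is not dominant, such an $R$ exists that does not involve $v$.

The maximum defining $\varphi(\tau,c)$ is attained in the relative interior of some face. There, $\nabla_xg_\tau$ equals the free part $c'$ of $c$. The fixed coordinates only shift $v$ by a linear function of $c$. We thus obtain finitely many nonzero polynomials $R_j(\tau,c,v)$, each of degree at most $D$ in $v$, with
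$$\prod_jR_j(\tau,c,\varphi(\tau,c))=0\quad\text{for all }\tau>0,\ c\in\mathbb R^N.$$

Choose $c^0\in\mathbb R^N$ such that no $R_j(\cdot,c^0,\cdot)$ is the zero polynomial. Write $R_j(\tau,sc^0,v)=s^{k_j}\widetilde R_j(\tau,s,v)$ with $\widetilde R_j(\cdot,0,\cdot)\not\equiv0$. Cancelling the powers of $s$ and letting $s\to0$ gives
$$\prod_j\widetilde R_j(\tau,0,\varphi(\tau,0))=0 .$$
One factor vanishes for arbitrarily large $\tau$. Two of its monomials, $\tau^iv^l$ and $\tau^{i'}v^{l'}$, must then have the same order when $v\sim c_1\tau^{-\alpha}$. So $\alpha=(i-i')/(l-l')$ with $0<|l-l'|\le D$. As $\alpha>1$, we conclude that $\alpha\ge1+1/D$.

Consequently $g(x)\le\tau\|\nabla g(x)\|^2+K_1\tau^{-1-1/D}$ for all $x\in\Omega$ and all large $\tau$. When $g(x)>0$ is small, take $\tau=(2K_1/g(x))^{D/(D+1)}$. This gives $\|\nabla g(x)\|^2\ge g(x)/(2\tau)$, and the right side is a constant times $g(x)^{2\theta}$. ∎

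We now prove Theorem 3. A descent sequence stays in a bounded sublevel set, so it converges to a critical point $W^\star$. The smooth part of $f$ is
$$\tfrac12\|X\|^2-\langle X,UV^T\rangle+\tfrac\lambda2\|U-V\|^2+\tfrac12\langle U^TU,V^TV\rangle .$$
Its restriction to any coordinate subspace has the form in Lemma 6, with $m=r(r+1)$ and $N\le2nr$. We may take $D=L_+/2$, because
$$16^m\binom{N+2m}{2m}\le\Big(4e\big(1+\tfrac n{r+1}\big)\Big)^{2m}\le(22n/r)^{2r(r+1)} .$$

The rest is the standard argument of [5]. Let $F_k=f(W_k)-f(W^\star)$. If some $F_k$ is zero, the sequence is constant from then on. Otherwise Lemma 6, (10), (H1) and (H2) give
$$F_k-F_{k+1}\ge cF_{k+1}^{1+\mu},\qquad\mu=\frac D{D+1},$$
for some $c>0$ and all large $k$. If $F_{k+1}\ge F_k/2$, then
$$F_{k+1}^{-\mu}-F_k^{-\mu}\ge\mu(F_k-F_{k+1})F_k^{-1-\mu}\ge\mu c/4.$$
If $F_{k+1}<F_k/2$, the same difference is at least $(2^\mu-1)F_0^{-\mu}$. So $F_k^{-\mu}$ grows at least linearly, and $F_k=O(k^{-1-1/D})$.

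Finally, (H1) and the Cauchy–Schwarz inequality give
$$\|W_{2k}-W_k\|\le(kF_k/a)^{1/2}=O(k^{-1/(2D)}).$$
Summing over $k,2k,4k,\dots$ yields $\|W_k-W^\star\|=O(k^{-1/L_+})$. ∎
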